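# Inductive Logic Programming with Fixed Background Knowledge: No Dichotomy and No Decidable Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask for which finite sets $B$ of ground background facts a Horn clause can be learned efficiently, and show that no effective classification exists. For determinate clauses, the consistency problems obtained by fixing $B$ are, up to polynomial-time equivalence, exactly the problems in EXPTIME. For unrestricted clauses they include every coNP-hard problem in coNEXPTIME, already at depth one and arity two. Every NP search problem is equivalent to PAC-learning a determinate clause over some $B$. Deciding whether a given $B$ has a polynomial-time consistency problem is $\Sigma^0_2$-complete. Unless RP = NP, polynomial PAC-learnability is undecidable as well.

## 1 Introduction

Kietz and Džeroski [14] set out to locate the border of efficient learning in inductive logic programming (ILP). They showed that determinate clauses of constant depth can be translated to propositional logic, and that the consistency problem becomes hard if either the depth bound or determinacy is dropped. They also pointed out that the difficulty of learning depends on the background knowledge. Their reductions, however, build new facts for every instance. This leaves open what happens with the background knowledge that a user actually has.

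**Definition 1 (ILP-problem with fixed background knowledge)**
*Let $B$ be a finite set of ground facts whose arguments are constants, and let $D$ be the set of these constants.*

- *An* example *is an atom $q(d_1,\dots,d_n)$, where $n\ge1$, $d_j\in D$, and $q$ does not occur in $B$. We identify it with a tuple in $D^n$.*
- *A* clause *is a definite clause $H=q(X_1,\dots,X_n)\leftarrow L_1,\dots,L_t$ without constants or function symbols, whose body uses predicates of $B$. Head variables may repeat.*
- *$H$* covers *$e$ if $B,H\models e$, and* excludes *$e$ otherwise.*

*The problem* CONS$(B)$ *is to decide, given $E^+,E^-\subseteq D^n$, whether some clause covers all of $E^+$ and none of $E^-$. The problem* DCONS$(B)$ *asks the same for determinate clauses.*

Neighbouring problems have dichotomies. For each $B$, testing coverage is in P or NP-complete [3, 22]. There is also a dichotomy for learning when the hypothesis need not be a clause [9]. We prove that the two notions studied in [14], consistency and PAC-learning by clauses, behave in the opposite way.

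1. Every language in EXPTIME is equivalent to some DCONS$(B)$, and EXPTIME is also an upper bound (theorem 1).
2. Every NP search problem is equivalent to PAC-learning a determinate clause over some $B$ (theorem 3).
3. Every coNP-hard language in coNEXPTIME is equivalent to some CONS$(B)$, and coNEXPTIME is also an upper bound (theorem 4).
4. No algorithm recognizes the tractable $B$ (theorems 5 and 6).

The main difficulty is to make the problem for $B$ *no harder* than the given language. Examples are arbitrary tuples of constants. They can describe malformed inputs, inject false intermediate results into a simulated computation, or ask about its internal values. Each construction has to withstand this.

Section 2 fixes the learning model and proves the upper bounds. Section 3 develops rule systems that compute on vectors. Sections 4 and 5 turn these systems into background knowledge for determinate and nondeterminate clauses. Section 6 derives undecidability, and section 7 discusses related work.

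## 2 Learnability with Fixed Background Knowledge

### 2.1 The Consistency Problem

**Definition 2 (Determinate clause)**
*A clause with body $L_1,\dots,L_t$ is determinate if, for every $e\in D^n$ and $i\le t$, at most one substitution for the variables of the head and of $L_1,\dots,L_i$ maps the head to $e$ and these literals into $B$.*

The definition in [14] asks for exactly one binding, and only on the given examples. Section 4.1 shows that our constructions work for that convention too. As in [14], a nondeterminate clause of depth one whose body predicates have arity at most two is called *12-nondeterminate*.

Write the $m$ positive examples as the rows of a matrix with *columns* $\mathbf x_1,\dots,\mathbf x_n\in D^m$. Let $B^m$ be the set of facts over $D^m$ that belong to $B$ in every coordinate.

**Lemma 1** *A consistent clause exists iff no $y\in E^-$ admits a homomorphism $B^m\to B$ that maps each $\mathbf x_j$ to $y_j$. Moreover,* CONS$(B)$ *is in coNEXPTIME and* DCONS$(B)$ *is in EXPTIME.*

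**Proof:** Regard the elements of $D^m$ as variables. The clause $q(\mathbf x_1,\dots,\mathbf x_n)\leftarrow B^m$ covers $E^+$. Any clause covering $E^+$ maps into it: replace each variable by the column of its values. This is Plotkin's least general generalization [20], and it gives the first two claims.

The same replacement preserves determinacy and does not enlarge the set covered. So for DCONS$(B)$ we need only consider clauses with this head and with literals from $B^m$. Starting from the empty body, append new literals of $B^m$ as long as the clause stays determinate. Running through $D^n$ for each test, this takes exponential time. The result contains every literal of every determinate clause of this form, since the first missing literal could still be appended. It is therefore consistent if any determinate clause is. □

For the background knowledge constructed below, some determinate clause covers nothing. The case $E^+=\emptyset$ is then trivial, and we assume $m\ge1$.

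### 2.2 PAC-learning

**Definition 3 (Polynomial PAC-learning)**
*Determinate clauses over $B$ are polynomially PAC-learnable if some randomized algorithm has the following property. For every determinate target clause of size at most $n_c$ and every distribution on $D^n$, it receives labelled random examples and runs in time polynomial in $n,n_c,1/\epsilon,1/\delta$. With probability at least $1-\delta$ it outputs a determinate clause of error at most $\epsilon$. If any polynomial-time evaluable output is allowed, the clauses are polynomially predictable.*

This is the model of [14] with $LB=\{B\}$. We use the following bound [1]. If a class of at most $K$ concepts contains the target, then with probability at least $1-\delta$ every member consistent with $(\ln K+\ln(1/\delta))/\epsilon$ random examples has error at most $\epsilon$.

## 3 Linear Rule Systems

A clause operates on all positive examples at once, that is, on columns. We first describe such computations abstractly.

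**Definition 4 (Linear rule system)**
*A linear rule system has finitely many* sorts*, each with an arity, and finitely many rules*
$$P_0(\bar t_0)\leftarrow P_1(\bar t_1),\dots,P_k(\bar t_k),\qquad k\ge1 .$$
*Every argument is a sum of variables, possibly the empty sum $0$. Every variable occurs by itself as an argument of some premise.*

*An* item *over an $\mathbb F_2$-vector space is an expression $P(\bar v)$ with vectors as arguments. An* instance *of a rule substitutes vectors for its variables. A* derivation *from a set $F$ is a sequence of items, each of which is in $F$ or follows from earlier ones by an instance.*

The premises of an instance determine its conclusion, whose arguments lie in the span of theirs. Linear maps take instances to instances. A tuple of items over $\mathbb F_2^m$ is an instance iff each of its $m$ coordinates is an instance over $\mathbb F_2$.

### 3.1 Reading Words

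Let $S_\sigma$, for finitely many indices $\sigma$, be sets of tuples $(w,z_1,\dots,z_k)$ of binary strings of equal positive length. Assume each is decidable in logarithmic space. Logarithmic-space machines can be converted effectively into two-way multihead finite automata [13]. So there is such an automaton, with an initial state $s_\sigma$ for each $\sigma$ and a state $acc$, that recognizes $S_\sigma$ when started in $s_\sigma$.

Its tape holds the $k+1$ strings on parallel tracks between endmarkers $\triangleright$ and $\triangleleft$. All heads start on $\triangleright$, and no transition moves a head beyond an endmarker. We let the automaton begin by sending one head to $\triangleleft$ and back.

We simulate the automaton with the sorts
$$Vec(u),\quad Crash,\quad Eq(p,q),\quad Next(p,q),\quad Less(p,q),$$
$$Lab_c(p),\quad Bit_b(p,u),\quad Run_s(\bar u,\bar p).$$
Here $c\in\{\triangleright,0,1,\triangleleft\}$, $b\in\mathbb F_2$, and $s$ is a state. Arguments written $p,q$ are *nodes*, and stand for tape positions. In a $Run$ item, $\bar p$ lists the head positions and $\bar u=(u_1,\dots,u_k)$ is the *data*. The labels give $w$, and the vector $u_i$ represents $z_i$.

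**(R1)** The rule $Vec(u+v)\leftarrow Vec(u),Vec(v)$. Also, for every sort $P$, including those added in sections 3.2 and 5.2,
$$Vec(0)\leftarrow P(\bar v),\qquad Vec(v_i)\leftarrow P(\bar v),$$
$$P(v_1,\dots,v_r)\leftarrow Crash,Vec(v_1),\dots,Vec(v_r).$$

**(R2)** Rules that derive $Eq(p,p)$ from any item with node $p$, make $Eq$ symmetric and transitive, and replace a node of any item by an $Eq$-related one. Rules that make $Less$ a transitive relation containing $Next$. Further,
$$Eq(q,q')\leftarrow Next(p,q),Next(p,q'),\qquad Eq(p,p')\leftarrow Next(p,q),Next(p',q),$$
$$Eq(p,q)\leftarrow Lab_\triangleright(p),Lab_\triangleright(q).$$

**(R3)** The rules
$$Bit_1(p,p)\leftarrow Eq(p,p),\qquad Bit_0(p,q)\leftarrow Less(p,q),\qquad Bit_0(p,q)\leftarrow Less(q,p),$$
$$Bit_{b+b'}(p,u+v)\leftarrow Bit_b(p,u),Bit_{b'}(p,v),$$
$$Crash\leftarrow Bit_1(p,0),\qquad Crash\leftarrow Lab_c(p),Lab_{c'}(p)\quad(c\ne c').$$

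**(R4)** For each transition from $s$ to $s'$, a rule that derives $Run_{s'}(\bar u,\bar p')$ from $Run_s(\bar u,\bar p)$ and the following premises for each head $p$.

- The premise $Lab_c(p)$ gives the endmarker or the letter of $w$ being read.
- If $c\in\{0,1\}$, the premises $Bit_{b_i}(p,u_i)$ give the other tracks.
- A moving head contributes $Next(p,p')$ or $Next(p',p)$. For a stationary head, $p'=p$.

A *start item* for $(\sigma,\bar u)$ is $Run_{s_\sigma}(\bar u,p,\dots,p)$, where $Lab_\triangleright(p)$ is derivable. An item of sort $Run_{acc}$ is *accepting*. A set $F$ *spells* a nonempty word $w$ if it derives a $Next$-path labelled $\triangleright w\triangleleft$.

**Lemma 2** *Let $F$ be a nonempty set of items over $\mathbb F_2^m$, and let $U$ be the span of their arguments. For the rules (R1)–(R4), the following hold. All tests and objects named, including derivations, are computable in polynomial time.*

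*(a) One can test whether a given item is derivable. $Vec(u)$ is derivable iff $u\in U$. If $Crash$ is derivable, then the derivable items are exactly the items over $U$.*

*Now suppose $Crash$ is not derivable.*

*(b) The derivable $Run$ items can be listed. For each $\sigma$ and $\bar u\in U^k$ there is a set $Reach(\sigma,\bar u)$ of $Run$ items with data $\bar u$. Adding to $F$ the start items for any collection of pairs $(\sigma,\bar u)$ enlarges the set of derivable items by the union of their sets $Reach(\sigma,\bar u)$.*

*(c) $F$ spells at most one word. If it spells none, no set $Reach(\sigma,\bar u)$ contains an accepting item. If it spells $w$, there are a subspace $U_0\subseteq U$ and a surjective linear map $\rho:U_0\to\{0,1\}^{|w|}$ such that $Reach(\sigma,\bar u)$ contains an accepting item iff $\bar u\in U_0^k$ and $(w,\rho u_1,\dots,\rho u_k)\in S_\sigma$.*

**Proof:** The claims about $Vec$ and about the effect of $Crash$ follow from (R1). Until $Crash$ is used, no rule creates a node. So the items of sorts $Eq$, $Next$, $Less$ and $Lab_c$ are computed by a fixed Datalog program on the nodes of $F$.

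For each $Eq$-class $p$, the pairs $(b,u)$ with $Bit_b(p,u)$ derivable form a vector space. It is spanned by the pairs given in $F$ and those given by the first three rules of (R3). Gaussian elimination tests membership in this space and yields short derivations. This also decides whether $Crash$ is derivable.

Suppose it is not. A rule that derives a $Run$ item has exactly one $Run$ premise and keeps its data. Its other premises have just been determined, and new $Run$ items on the same nodes do not affect them. For fixed data, derivability is thus reachability in a graph of polynomial size. Let $Reach(\sigma,\bar u)$ consist of the items reachable from the start items. This proves (a) and (b).

On $Eq$-classes, $Next$ is an injective partial function. It has no cycle, because $Less(p,p)$ would give $Bit_0(p,p)$ and hence $Bit_1(p,0)$. Each class has at most one label, and at most one class is labelled $\triangleright$. So at most one word $w$ is spelled.

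Let $p_1,\dots,p_\ell$ be nodes carrying its letters. Since $Bit_1(p_i,0)$ is not derivable, the $Bit$ items at $p_i$ define a linear function $\beta_i$ on a subspace of $U$. Let $U_0$ be the intersection of these subspaces, and let $\rho=(\beta_1,\dots,\beta_\ell)$. By (R3), $\rho(p_j)$ is the $j$th unit vector, so $\rho$ is surjective.

The initial sweep of the automaton can be completed on a nonempty tape only if a word is spelled and $\bar u\in U_0^k$. In that case (R4) simulates the automaton exactly. □

**Example 1** For $w$ of length $\ell$, let $e_0,\dots,e_{\ell+1}$ be the unit vectors of $\mathbb F_2^{\ell+2}$. Let $F_w$ consist of the items $Next(e_i,e_{i+1})$ and the labels $\triangleright w\triangleleft$ on this path. Then $Bit_b(e_i,u)$ is derivable iff coordinate $i$ of $u$ is $b$. So $Crash$ is not derivable, $F_w$ spells $w$, $U_0=U$, and $\rho$ deletes the first and last coordinates. ◇

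### 3.2 Generating Strings

Take $k=3$ and a single set $S$ that contains all tuples $(w,z,z,z)$. Let $\ell=|w|$ and $Z\subseteq\{0,1\}^\ell$. An *$S$-derivation* from $Z$ is a sequence of strings. Each is in $Z$, or is a $z_3$ such that $(w,z_1,z_2,z_3)\in S$ for some earlier $z_1,z_2$. Let $cl_w(Z)$ be the set of strings so derivable. A string is *final* if it begins with 1.

The system $\Pi(S)$ consists of (R1)–(R4) and the following rules, where $s$ is the initial state:
$$Conf(0)\leftarrow Vec(0),\qquad Conf(u_3)\leftarrow Run_{acc}(\bar u,\bar p),$$
$$Run_s(\bar u,p,\dots,p)\leftarrow Lab_\triangleright(p),Conf(u_1),Conf(u_2),Vec(u_3),$$
$$Goal\leftarrow Conf(u),Lab_\triangleright(p),Next(p,q),Bit_1(q,u).$$

**Lemma 3** *Given $F$, a polynomial-time algorithm does one of the following.*

- *It finds a derivation of $Goal$.*
- *It correctly reports that there is none.*
- *It outputs $w$ and a set $Z\ni0^\ell$ of nonfinal strings such that $Goal$ is derivable iff $cl_w(Z)$ contains a final string.*

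*In the last case, derivations of the two kinds can be converted into each other in polynomial time. The $S$-derivation obtained is no longer than the derivation of $Goal$. On $F_w$ the output is $(w,\{0^\ell\})$.*

*Derivability of any item other than $Goal$ reduces in polynomial time to membership in sets $cl_w(Z)$.*

**Proof:** The new rules do not help to derive $Crash$. So we may assume that $F$ is nonempty and that lemma 2(b) and (c) apply.

Let $Y$ consist of $0$, all $u$ with $Conf(u)\in F$, and the third data vectors of the accepting items that (R1)–(R4) derive from $F$. If $F$ spells no word, then $Conf(u)$ is derivable iff $u\in Y$. If it spells $w$, put $Z=\rho(Y\cap U_0)$. We claim that
$$Conf(u)\text{ is derivable}\iff u\in Y\ \text{ or }\ \big(u\in U_0\text{ and }\rho u\in cl_w(Z)\big).$$

From right to left, follow an $S$-derivation and choose a preimage under $\rho$ at each step. The tuples $(w,z,z,z)$ let us pass from one preimage of $z$ to any other.

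From left to right, trace an accepting item back along its $Run$ premises. We reach either an item of $F$, in which case $u_3\in Y$, or a start item, in which case lemma 2(c) applies. So the strings $\rho u$, for the items $Conf(u)$ with $u\in U_0$ in a derivation, form an $S$-derivation.

The algorithm first checks whether $Goal\in F$ or the last rule applies to some $u\in Y$. If not, it outputs $(w,Z)$, or reports failure when no word is spelled.

Finally, a $Run$ item not derived by (R1)–(R4) alone is derivable iff $Conf(u_1)$ and $Conf(u_2)$ are, $u_3\in U$, and the item lies in the $Reach$ set of its data. The remaining sorts are covered by lemma 2(a). □

## 4 Results for Determinate Clauses

### 4.1 From Rule Systems to Background Knowledge

We first put $\Pi(S)$ into a normal form. Consider a rule with premises $P_1,\dots,P_k$. By repeating a premise we may assume $k\ge2$. Put $Q_1=P_1$, introduce new sorts $Q_2,\dots,Q_k$, and replace the rule by
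$$Q_i(\bar u,\bar v)\leftarrow Q_{i-1}(\bar u),P_i(\bar v),\qquad Q_{i-1}(\bar u)\leftarrow Q_i(\bar u,\bar v),\qquad P_i(\bar v)\leftarrow Q_i(\bar u,\bar v)$$
for $2\le i\le k$, together with $P_0(\bar t_0)\leftarrow Q_k(\bar t_1,\dots,\bar t_k)$.

An item of a new sort is interderivable with its components. Replacing such items by their components translates derivations back to $\Pi(S)$, with a constant factor in length. So lemma 3 still applies. Every rule now has at most two premises, and their sorts differ from that of its conclusion.

**Definition 5 (The background knowledge $B_{det}(S)$)**
*A constant consists of an item over $\mathbb F_2$, a* colour *in $\{0,1\}$, and a* tag *in $\{0,1\}$.*

*Each rule $r$ gives a predicate $r(d_1,d_0)$ or $r(d_1,d_2,d_0)$, whose last argument is its* output*. It holds if the items form an instance of $r$ with conclusion $d_0$, all colours agree, and $d_0$ has tag $0$. The other predicates are:*

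- *$sort_P(d)$: the item of $d$ has sort $P$;*
- *$zero(d)$: the item of $d$ is $Vec(0)$;*
- *$plain(d)$: $d$ has tag $0$;*
- *$same(d,d')$: $d$ and $d'$ have the same colour;*
- *$ok(d)$: $d$ has item $Goal$ and colour $0$.*

Call a clause *forward* if every variable outside the head first occurs as the output of a rule literal. Forward clauses are determinate.

Conversely, a determinate clause that covers some example is forward. Suppose a variable first occurs in another position. It is not also the output of that literal, since the sorts differ. Flipping its tag, or its colour if the literal is $plain$, then gives a second binding.

A column $\mathbf x_j$ has a *pattern* $\gamma_j\in\{0,1\}^m$, the list of its colours. It is *pure* if all its entries have the same sort. A pure column determines an item $f_j$ over $\mathbb F_2^m$. Let $F_\gamma$ be the set of items of the pure columns with pattern $\gamma$.

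**Definition 6 (Compatible and critical examples)**
*An example $y$ is* compatible *with $E^+$ if:*

1. *$\mathbf x_i=\mathbf x_j$ implies $y_i=y_j$;*
2. *$\gamma_i=\gamma_j$ implies that $y_i$ and $y_j$ have the same colour;*
3. *$y_j$ has tag $0$ whenever all entries of $\mathbf x_j$ do;*
4. *for each $\gamma$ there is a linear map $\lambda_\gamma:\mathbb F_2^m\to\mathbb F_2$ such that $y_j$ has item $\lambda_\gamma(f_j)$ for every pure column with pattern $\gamma$.*

*It is* critical *if, in addition, $y_j$ has colour $1$ for some $j$ with $\gamma_j=\mathbf 0$.*

**Lemma 4** *(a) If $y$ is not compatible, a forward clause that covers $E^+$ and excludes $y$ can be found in polynomial time.*

*(b) If $y$ is compatible, a determinate clause that covers $E^+$ and excludes $y$ exists iff $y$ is critical and $Goal$ is derivable from $F_{\mathbf 0}$. Such clauses and derivations can be converted into each other in polynomial time. The derivation obtained has length linear in the size of the clause.*

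**Proof:** A derivation from $F_\gamma$ translates into a forward body that is true on $E^+$. Use head variables for the items of $F_\gamma$, and a rule literal with a fresh output for each step.

(a) A violation of condition 1, 2 or 3 is detected by a repeated head variable, by $same$, or by $plain$. A wrong sort in condition 4 is detected by $sort_P$. In the remaining case, some arguments $v_1,\dots,v_r$ of pure columns with a common pattern sum to $0$, while the corresponding bits of $y$ sum to $1$. Derive $Vec(v_1+\dots+v_r)$ from those columns and test it with $zero$.

(b) The **if** direction. Translate a derivation of $Goal$ and apply $ok$ to its result. On a critical example this variable would have colour $1$, so the example is excluded.

The **only if** direction. Let $H$ be determinate and cover $E^+$. Then $H$ is forward, and each variable has a column of values. By induction along the body, the column of a variable outside the head is pure and has tags $0$. If its pattern is $\gamma$, its item $f$ is derivable from $F_\gamma$.

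Let $c_\gamma$ be the colour of $y$ on columns with pattern $\gamma$. Map the head to $y$, and map each other variable to the constant with item $\lambda_\gamma(f)$, colour $c_\gamma$ and tag $0$. By compatibility, and because linear maps preserve instances, this satisfies every literal except possibly those of the form $ok(X)$.

The column of such an $X$ has item $Goal$ and pattern $\mathbf 0$, and the literal fails only if $c_{\mathbf 0}=1$. So if $H$ excludes $y$, then $y$ is critical. The items of the variables with pure columns of pattern $\mathbf 0$ then form a derivation of $Goal$. □

Clauses for different negative examples can be combined: identify the head variables of equal columns and concatenate the bodies. So a consistent determinate clause exists iff both of the following hold:

- every compatible negative example is critical;
- if there is a critical negative example, then $Goal$ is derivable from $F_{\mathbf 0}$.

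For a word $w$, define a sample $E_w$ as follows. Its columns are the items of $F_w$, with all colours and tags $0$. Its only negative example is the first row with all colours changed to $1$. This example is critical. So $E_w$ has a consistent determinate clause iff $cl_w(\{0^\ell\})$ contains a final string.

**Lemma 5** *Determinate clauses over $B_{det}(S)$ define $2^{O(n^2)}$ subsets of $D^n$, and they are polynomially predictable.*

**Proof:** Code $y$ by the $|D|n$ bits $[y_j=d]$. We show that the set covered by a determinate clause is defined by affine equations over $\mathbb F_2$ in these bits. This is clear for the empty set, so let the clause be forward.

Every $\mathbb F_2$-valued function of a single $y_j$ is linear in the code. We can therefore express repetitions in the head, and require each head variable in a rule literal to have the sort prescribed there. Every other variable has a fixed sort and tag. By induction along the body, its colour and argument bits are linear in the code. Each literal is now a conjunction of affine equations.

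There are $2^{O(n^2)}$ affine subspaces. The affine hull of the positive examples is a consistent one, so it predicts by the bound in section 2.2. □

Hence any algorithm that returns a consistent determinate clause needs only $O((n^2+\log(1/\delta))/\epsilon)$ examples to PAC-learn.

These lemmas also hold for the convention of [14]. The proof that a clause is forward uses only one covered example. To obtain exactly one binding, add to $B_{det}(S)$ the projection of each rule predicate to its premises, and test it before each rule literal. Such a test cannot introduce variables determinately, and it is equivalent to a rule literal with an unused output.

### 4.2 Complexity of the ILP-problem

**Theorem 1** *For every language $L$ in EXPTIME, other than $\emptyset$ and $\{0,1\}^*$, there is a finite $B$ with predicates of arity at most three such that* DCONS$(B)$ *and $L$ are equivalent under polynomial-time many-one reductions. In addition, determinate clauses over this $B$ are polynomially PAC-learnable.*

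By lemma 3, a sample can insert arbitrary strings $Z$ into a computation. We prove the theorem by making the computation so redundant that a small set $Z$ cannot influence it.

**Lemma 6** *Let a deterministic one-tape machine $M$ halt on each input $x$ within $W=2^{\tau(x)}>|x|$ steps. Suppose $\tau$ is polynomially bounded and computable in unary in logarithmic space. Then there are a set $S$ as in section 3.2 and a padding $w_x=x10\cdots0$ of polynomial length with the following properties.*

*(a) $cl_{w_x}(\{0^\ell\})$ contains a final string iff $M$ accepts $x$. For words $w$ not of the form $w_x$, $cl_w(Z)=Z$.*

*(b) $cl_{w_x}(Z)$ can be computed, with derivations, in time polynomial in $W$ and $|Z|$.*

*(c) Given $x$ and a set $Z\ni0^\ell$ of nonfinal strings, a polynomial-time algorithm finds an $S$-derivation of a final string, or correctly reports that there is none, or answers "open". If it answers "open", then a final string is derivable iff $M$ accepts $x$, and every such derivation has length at least $W$.*

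**Proof:** The usual tableau of $M$ gives a definite propositional program $G_x$. Its atoms say that a cell holds a given symbol at a given time, with auxiliary atoms for pairs of adjacent cells. There are $W^{O(1)}$ atoms, with names of length $O(\tau)$. The clauses are unit clauses or have the form $f\leftarrow g,h$, and can be recognized in logarithmic space from $x$ and the names. A distinguished atom $f^*$ is derivable iff $M$ accepts $x$.

Replace each atom $f$ by the triples $(f,t,j)$, where $0\le t\le W$ and $j\in\mathbb Z_W$. Call $t$ the *level*. Use four kinds of steps:

1. derive $(f,0,j)$ from $0^\ell$, if $f$ is a unit clause;
2. derive $(f,0,j)$ from $(g,W,j)$ and $(h,W,j)$, if $f\leftarrow g,h$ is a clause;
3. derive $(f,t+1,j)$ from $(f,t,j)$ and $(f,t,j+1)$;
4. derive $10^{\ell-1}$ from $(f^*,W,j)$.

Code the triples by strings that begin with $01$ and have length $\ell=|w_x|=|x|+O(\tau)$. Let $S$ consist of these steps and the tuples $(w,z,z,z)$. It is decidable in logarithmic space, and (a) and (b) are immediate.

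For (c), let $s=|Z|$. If $2s\ge W$, use (b). So suppose $2s<W$. Let $K(f)$ be the set of $j$ such that $(f,W,j)$ follows from $Z$ by step 3 alone.

Step 3 takes a set $C\subseteq\mathbb Z_W$ of positions at one level to $C\cap(C-1)$ at the next. This is never larger than $C$, and it is smaller if $C$ is nonempty and proper. Hence $\sum_f|K(f)|\le s$. Also, starting from $Z$, at most $s+1$ levels of $f^*$ are nonempty. By skipping the empty levels we compute $K(f^*)$ in polynomial time. If it is nonempty, we have derived a final string. Otherwise answer "open".

Consider the open case. A derivation of $(f^*,W,j)$ must go back through step 3 to level $0$, since otherwise $j\in K(f^*)$. So its length is at least $W$. If $M$ accepts $x$, such a derivation exists by (a).

Suppose $M$ rejects $x$. Call an atom *false* if $G_x$ does not derive it, and put $J=\bigcup_fK(f)$. Let $I$ consist of:

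- the set $Z$;
- all triples of atoms that are not false;
- for each false $f$, all triples obtained by step 3 from $Z$ and $\{(f,0,j):j\in J\}$.

For a false $f$, at most $2s<W$ triples are supplied in total. Each nonempty level loses at least one position on passing to the next. So some level below $W$ is empty, and above it only $Z$ contributes. The positions of $f$ at level $W$ in $I$ are therefore exactly $K(f)$.

A clause with a false head has a false premise $g$, and $K(g)\subseteq J$. So $I$ is closed under step 2. It is closed under steps 1 and 3 by construction. Step 4 never applies, since $f^*$ is false and $K(f^*)=\emptyset$. Thus $cl_{w_x}(Z)\subseteq I$, which contains no final string. □

**Proof of theorem 1:** Apply lemma 6 to a machine for $L$, and let $B=B_{det}(S)$. The map $x\mapsto E_{w_x}$ reduces $L$ to DCONS$(B)$. Conversely, given a sample, apply lemmas 4, 3 and 6 in turn. Either they settle the instance in polynomial time, or they show it equivalent to a single question $x\in L$.

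The learner follows the same steps. Its sample is consistent with the target, so a settled instance comes with a consistent clause. In the open case, the target yields an $S$-derivation of a final string of length $O(n_c)$. Hence $W=O(n_c)$, and the learner can afford lemma 6(b). Lemma 5 bounds the sample size. □

Ladner [18] showed that below every decidable language outside P there is a strictly easier language outside P. Since P ≠ EXPTIME, we obtain the following without any assumption.

**Corollary 2** *The problems* DCONS$(B)$ *lie in infinitely many polynomial-time degrees, and there is no easiest intractable one.*

### 4.3 PAC-learnability

An *NP search problem* is a polynomial-time decidable relation $R(x,v)$ in which $|v|$ is polynomially bounded in $|x|$. To solve it is to find a witness $v$ for every $x$ that has one.

**Theorem 3** *For every NP search problem $R$ there is a finite $B$, with predicates of arity at most three, such that determinate clauses over $B$ are polynomially PAC-learnable iff $R$ can be solved in randomized polynomial time. They are polynomially predictable in either case.*

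**Proof:** Replace each witness by the padded tableau of its verification. This gives an equivalent problem that is decidable in logarithmic space, and in which the witnesses for $x$ have length exactly $\pi(|x|)\ge|x|$ for a polynomial $\pi$.

Let $w_x=x10\cdots0$ have length $\ell=\pi(|x|)+1$. Let $S$ consist of the tuples $(w,z,z,z)$ and the tuples $(w_x,0^\ell,0^\ell,1v)$ with $R(x,v)$. For $Z\ni0^\ell$ we have
$$cl_{w_x}(Z)=Z\cup\{1v:R(x,v)\},$$
and $cl_w(Z)=Z$ for other words $w$. Let $B=B_{det}(S)$. Predictability is lemma 5.

The **if** direction. By lemma 5 it suffices to find a consistent clause. Lemma 4(a) handles the incompatible negative examples. If there is a compatible one, the target shows that it is critical and that $Goal$ is derivable from $F_{\mathbf 0}$. Lemma 3 either finds a derivation, or outputs $(w_x,Z)$ for an $x$ that has a witness. Find a witness, repeating the search $O(\log(1/\delta))$ times if necessary, and convert it into a clause. This clause excludes all critical examples.

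The **only if** direction. If $x$ has a witness, then $E_{w_x}$ is consistent with a determinate clause whose size is bounded by a known polynomial in $|x|$. Run the learner on the uniform distribution on $E_{w_x}$, with $\epsilon<1/|E_{w_x}|$ and $\delta=1/2$. With probability at least $1/2$ it returns a consistent determinate clause. Lemmas 4 and 3 turn this clause into an $S$-derivation of a final string from $\{0^\ell\}$. That string is $1v$ for a witness $v$. □

For example, there is a finite set of ground facts over which determinate clauses are PAC-learnable exactly if integers can be factored in randomized polynomial time.

## 5 Results for Nondeterminate Clauses

**Theorem 4** *Let $L$ be a coNP-hard language in coNEXPTIME, or any language in NP. There is a finite $B$ with binary predicates such that* CONS$(B)$ *and $L$ are equivalent under polynomial-time Turing reductions. The same holds if hypotheses must be 12-nondeterminate.*

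Nondeterminate clauses add a new difficulty. A negative example can forbid intermediate results as well as supply them, and so can ask about the inside of a computation. We first describe this power exactly and then neutralize it.

### 5.1 From Rule Systems to Background Knowledge

Let $\Pi$ be a linear rule system containing (R1). We allow it to have one *choice rule*
$$\bigvee_{g\in G}Val_g(u)\leftarrow Vec(u),\qquad |G|\ge2,$$
provided it also has the rules $Crash\leftarrow Val_g(u),Val_h(u)$ for $g\ne h$.

A *model* is a set of items over $\mathbb F_2^m$ that contains some conclusion of every instance whose premises it contains. The problem AVOID$(\Pi)$ asks, given sets of items $F$ and $F'$, whether some model contains $F$ and is disjoint from $F'$.

**Lemma 7** *There is a finite $B$ with binary predicates such that* CONS$(B)$ *reduces to* AVOID$(\Pi)$ *in polynomial time. Conversely, for a nullary item $f$, the complement of the question* AVOID *for $(F_w,\{f\})$ reduces to* CONS$(B)$*. Every clause over $B$ is equivalent to a 12-nondeterminate one.*

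**Proof:** We first allow any arity. Add the vacuous rules $P(\bar u)\leftarrow P(\bar u),Q(\bar v)$ for all sorts $P,Q$. A constant is an item over $\mathbb F_2$ that is either *marked* or unmarked. Each rule gives a predicate. It holds of a tuple of constants if their items form an instance and, when all premises are marked, some conclusion is marked. Call this set of facts $B_0$.

Columns that are not pure occur in no fact of $B_0^m$. A pure column is a pair $(f,\gamma)$, where $f$ is an item over $\mathbb F_2^m$ and $\gamma\subseteq[m]$ is the set of marked rows. Pure columns form a fact iff their items form an instance and the intersection of the premises' sets lies in the union of the conclusions' sets.

*Claim.* On pure columns, the homomorphisms $h:B_0^m\to B_0$ are exactly the following maps. Take a linear functional $\lambda$, a model $M$, and a set $\gamma^*\subseteq[m]$. Then $h(f,\gamma)$ has item $\lambda(f)$, and is marked iff $f\in M$ and $\gamma\supseteq\gamma^*$. If there is a choice rule, we require in addition that
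$$M=\emptyset,\quad\text{or}\quad\gamma^*=\emptyset,\quad\text{or}\quad\big(|\gamma^*|=1\text{ and }Crash\in M\big).\tag{$*$}$$

Let $h$ be a homomorphism. The vacuous rules show that the item of $h(f,\gamma)$ has the sort of $f$ and equals the item of $h(f,[m])$. The rules for $Vec$ show that it is $\lambda(f)$ for a linear $\lambda$.

If $h$ marks $(f,\gamma)$ and $(f',\gamma')$, the vacuous rules force it to mark $(f,\gamma'')$ for all $\gamma''\supseteq\gamma\cap\gamma'$. So the marked set has the stated form. The facts in which all sets are $[m]$ show that $M$ is a model.

Suppose there is a choice rule, and $M$ and $\gamma^*$ are nonempty. Then $Vec(0)\in M$. Give the set $[m]$ to the premise and to one conclusion, and $\emptyset$ to the others. This puts every $Val_g(0)$ in $M$, and hence also $Crash$. If $|\gamma^*|\ge2$, split $[m]$ between two conclusions so that neither part contains $\gamma^*$. Then no conclusion is marked, a contradiction. So $(*)$ holds.

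Conversely, every map of the stated form respects the ordinary rules. It respects the choice rule in the first two cases of $(*)$. In the third case, $M$ contains all $Val_g(u)$ whenever it contains $Vec(u)$. If the premise is marked, the single row in $\gamma^*$ lies in the set of some conclusion, which is then marked. This proves the claim.

By lemma 1, we must test for each negative example $y$ whether some such $h$ maps the columns to $y$. Check that equal columns have equal values and that $\lambda$ exists. Let $F$ contain the items of the pure columns with $y_j$ marked. If $F=\emptyset$, take $M=\emptyset$.

Otherwise let $\gamma_0$ be the intersection of the sets of these columns. We need $\gamma^*\subseteq\gamma_0$ and a model that contains $F$ and avoids
$$\{f_j:\ \mathbf x_j\text{ pure},\ y_j\text{ unmarked},\ \gamma_j\supseteq\gamma^*\}.$$
Without a choice rule, $\gamma^*=\gamma_0$ is best, and this is one query to AVOID. With a choice rule, $\gamma^*=\emptyset$ is one query. For each singleton $\gamma^*$ it suffices to try the least model containing $F$ and $Crash$, which consists of all items over the span of the arguments of $F$.

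For the converse reduction, take the items of $F_w\cup\{f\}$ as columns, marked in all rows. The negative example is the first row with the mark on $f$ removed. By the claim, a homomorphism exists iff some model contains $F_w$ and avoids $f$.

To obtain $B$, replace each fact $r(d_1,\dots,d_k)$ of $B_0$ by a new constant $t$ and facts $r_i(t,d_i)$. Add $link(d,d')$ for all pairs of constants. A homomorphism $B^m\to B$ consists of a homomorphism $B_0^m\to B_0$ on the pure columns, the map it induces on the facts of $B_0^m$, and arbitrary values elsewhere. Prescribing its value on a fact amounts to prescribing values on that fact's arguments. So both reductions carry over.

Finally, add to a clause the literal $link(X_1,Y)$ for each of its variables $Y$ and for one fresh variable. This does not change what it covers, and makes it 12-nondeterminate. □

For $L$ in NP, apply lemma 7 to $\Pi(S)$, with $S$ as in the proof of theorem 3. Without a choice rule, AVOID asks whether no item of $F'$ is derivable from $F$. Membership in $cl_w(Z)$ is in P here, and the existence of a final string reduces to $L$. Lemma 3 and the instances $(F_{w_x},\{Goal\})$ now prove this case of theorem 4.

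### 5.2 Hiding the Witness

Let $L$ be in coNEXPTIME. Apply the Cook–Levin construction to a machine for its complement, followed by the usual local reduction to 3-colouring, as in [19]. This gives a graph $\Gamma_x$ on $N=2^{poly(|x|)}\ge2$ vertices that is 3-colourable iff $x\notin L$. Its edges can be recognized in logarithmic space from $x$ and the vertex names.

Let $G$ be the symmetric group on three points. We use its three transpositions as colours. Two of them are distinct iff their product is a 3-cycle.

**Definition 7 (The constraint system $\Phi_x$)**
*All unknowns range over $G$. Each vertex $v$ has* shares *$a_{v,1},\dots,a_{v,N}$. There are two kinds of* tests*, each consisting of a list of unknowns and a conjugacy class.*

- *For each vertex: its shares, and the class of transpositions.*
- *For each edge $uv$: the shares of $u$ followed by those of $v$, and the class of 3-cycles.*

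*A test with list $b_{0,1},\dots,b_{0,r}$ and class $K$ has further unknowns of its own: $b_{t,j}$, $c_{t,j}$ and $d_j$, for $1\le t\le N$ and $1\le j\le r$. With $c_{t,0}=c_{t,r}$, its constraints are*
$$c_{t,j-1}\,b_{t,j}=b_{t-1,j}\,c_{t,j},\qquad d_1=b_{N,1},\qquad d_j=d_{j-1}\,b_{N,j}\ \ (j>1),\qquad d_r\in K .$$

Regard the unknowns as arcs of a directed graph.

- The shares of each vertex form a cycle of length $N$. These cycles meet in one common base point.
- Level $0$ of a test is the closed walk along its list.
- Each level $t\ge1$ has new points $(t,j)$ for $j\in\mathbb Z_r$.
- The arc $b_{t,j}$ goes from $(t,j-1)$ to $(t,j)$, the arc $c_{t,j}$ from $(t-1,j)$ to $(t,j)$, and the arc $d_j$ from $(N,0)$ to $(N,j)$.

A *gauge transformation* chooses $g_P\in G$ for each point $P$, and replaces the value $g$ of an arc from $P$ to $Q$ by $g_P^{-1}g\,g_Q$. It takes solutions to solutions. It can also be chosen to make all arcs of any given forest equal to $1$.

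**Lemma 8** *$\Phi_x$ is solvable iff $x\notin L$. Given a set $Z$ of fewer than $N$ unknowns, one can compute in polynomial time an assignment $\varphi$ to $Z$ with the following property. If $\Phi_x$ is solvable, the restrictions of its solutions to $Z$ are exactly the gauge transforms of $\varphi$.*

**Proof:** In a solution, the product along level $t$ is conjugate to the product along level $t-1$. So the product of each test's list lies in its class, and the products of the shares form a 3-colouring. Conversely, given a colouring, choose shares with those products, put all $c_{t,j}=1$, and copy each list up through the levels.

Since $|Z|<N$, there is a level $t_0\in\{1,\dots,N\}$ such that $Z$ contains no arc $c_{t_0,j}$ of any test. There is also a $j_0\in\{1,\dots,N\}$ such that $Z$ contains no share $a_{v,j}$ and no arc $b_{t,j}$ with $j\equiv j_0\pmod N$.

Fix a representative $\kappa$ of each class. In each test, let $\varphi$ have the value $\kappa$ on $d_r$ and on the arcs $b_{t,r}$ with $t\ge t_0$. Let it have the value $1$ everywhere else, and restrict it to $Z$.

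Take any solution. Deleting the arcs $c_{t_0,j}$ separates the graph into one lower part and an upper part for each test. We transform these parts independently.

In the lower part, the shares $a_{v,j}$ with $j\ne j_0$ and the arcs $c_{t,j}$ with $t<t_0$ form a tree. Make them $1$. The constraints then give $b_{t,j}=1$ whenever $t<t_0$ and $j\not\equiv j_0$.

In an upper part, the arcs $c_{t,j}$ with $t>t_0$ and the arcs $d_j$ with $j<r$ form a tree. Make them $1$, and conjugate the whole part so that $d_r=\kappa$. For all $t\ge t_0$, the constraints then give $b_{t,j}=1$ for $j<r$, and $b_{t,r}=\kappa$.

The transformed solution agrees with $\varphi$ on $Z$. So every restriction is a gauge transform of $\varphi$. If a solution exists, every gauge transform of $\varphi$ is a restriction. □

**Proof of theorem 4, completed:** Let $L$ be coNP-hard. Name the unknowns of $\Phi_x$ by strings of a polynomial length $\ell>|x|$, and let $w_x=x10\cdots0$ have length $\ell$. Regard the other strings of that length as unconstrained unknowns. For words not of the form $w_x$, all strings are unconstrained.

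For $\sigma\in G^4$, let $S_\sigma$ contain $(w,z_1,\dots,z_4)$ if assigning $\sigma_i$ to $z_i$ gives one string two values, or violates a constraint whose unknowns are among the $z_i$. These sets are decidable in logarithmic space. Let $\Pi$ consist of (R1)–(R4), the choice rule with its $Crash$ rules, and
$$Run_{s_\sigma}(\bar u,p,\dots,p)\leftarrow Lab_\triangleright(p),Val_{\sigma_1}(u_1),\dots,Val_{\sigma_4}(u_4),\qquad Crash\leftarrow Run_{acc}(\bar u,\bar p).$$

Consider an instance $(F,F')$ of AVOID$(\Pi)$. If $F=\emptyset$, the empty model is a solution. Otherwise let $U$ be the span of the arguments of $F$. Restricting a model to its items over $U$ gives a model, so we delete from $F'$ all items not over $U$. If nothing remains, the set of all items over $U$ is a solution. Otherwise a solution must omit $Crash$. We answer no if (R1)–(R4) derive from $F$ the item $Crash$, an accepting item, or a member of $F'$.

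A model over $U$ that contains $F$ and omits $Crash$ defines a function $val:U\to G$. It contains the set $M(val)$ that consists of:

- the items derivable from $F$ by (R1)–(R4);
- the items $Val_{val(u)}(u)$ for $u\in U$;
- the sets $Reach(val(\bar u),\bar u)$ for $\bar u\in U^4$.

By lemma 2, $M(val)$ is itself a model iff $val$ agrees with the $Val$ items of $F$ and none of these $Reach$ sets contains an accepting item. The second condition is vacuous if $F$ spells no word. If $F$ spells $w$, it says that $val=\alpha\circ\rho$ on $U_0$, for some solution $\alpha$ of the constraints for $w$.

In particular, $(F_{w_x},\{Crash\})$ is a yes-instance iff $\Phi_x$ is solvable. By lemmas 7 and 8, $L$ reduces to CONS$(B)$.

For the other reduction, let $Y$ be the set of vectors that occur as arguments of $Val$ items or as data of $Run$ items in $F\cup F'$. Agreement with $F$ and disjointness from $F'$ depend only on the restriction of $val$ to $Y$. They can be tested from it in polynomial time. If $F$ spells no word of the form $w_x$, the instance is therefore an NP question. If it spells $w_x$, put $Z=\rho(Y\cap U_0)$.

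- If $|Z|\ge N$, then $\Phi_x$ has size polynomial in the instance. Guessing a whole solution makes the instance an NP question.
- If $|Z|<N$, lemma 8 shows that the answer is yes iff $x\notin L$ and a certain NP condition holds. That condition guesses $val$ on $Y$ and a gauge transformation on the endpoints of the arcs in $Z$. It checks the test above, and that on $Y\cap U_0$ the function $val$ factors through $\rho$ and agrees with the transform of $\varphi$.

Since $L$ is coNP-hard, an oracle for $L$ answers all these questions. Lemma 7 completes the proof. □

## 6 Undecidability Results

All the constructions above compute $B$ from the machines and resource bounds they start with. This turns them into reductions.

**Theorem 5** *The sets $\{B:\mathrm{DCONS}(B)\in\mathrm P\}$ and $\{B:\mathrm{CONS}(B)\in\mathrm P\}$ are $\Sigma^0_2$-complete.*

**Proof:** Both consistency problems are decidable uniformly in $B$. Membership in P says that some polynomially clocked machine agrees with the decision procedure on all inputs. This is a $\Sigma^0_2$ statement.

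For hardness we reduce from the $\Sigma^0_2$-complete question whether machine $e$ enumerates a finite set. Let $M_1,M_2,\dots$ be a standard list of machines such that every language in P is decided by some $M_i$ within $(|x|+2)^i$ steps.

Define $L_e$ as follows. Suppose $x=1^i0z$ with $i\ge1$, and $e$ enumerates at least $i$ distinct elements within $\log|x|$ steps. Then put $i(x)=i$, run $M_i$ on $x$ for $(|x|+2)^i$ steps, and accept iff it has not accepted. Otherwise put $i(x)=0$ and reject. Lemma 6 applies with
$$\tau(x)=c\,(i(x)+1)\lceil\log(|x|+2)\rceil,$$
for a constant $c$ computable from $e$. From the resulting $S$, construct $B_{det}(S)$ for DCONS, and the background knowledge of lemma 7 for $\Pi(S)$ for CONS.

If $e$ enumerates an infinite set, $L_e$ differs from every language in P. Since $L_e$ reduces to both consistency problems, neither is in P.

If $e$ enumerates a finite set, $i(x)$ is bounded, so $W$ is polynomial in $|x|$. By lemma 6(a) and (b), every $cl_w(Z)$ is computable in polynomial time. By lemmas 3, 4 and 7, both problems are in P. □

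**Theorem 6** *If RP ≠ NP, it is undecidable, given a finite $B$, whether determinate clauses over $B$ are polynomially PAC-learnable. This remains true under the promise that they are polynomially predictable.*

**Proof:** Let $R_e(x,v)$ say that $v$ satisfies the Boolean formula $x$ and that machine $e$ does not halt within $|x|$ steps. If $e$ halts, only finitely many $x$ have witnesses, and $R_e$ is solvable in polynomial time. Otherwise $R_e$ is the search problem for SAT, which is not solvable in randomized polynomial time if RP ≠ NP. Apply theorem 3. □

## 7 Discussion

Kietz and Džeroski [14] sought a characterization of the efficiently learnable logic programs. Once the background knowledge is taken into account, no decidable characterization exists, even for one nonrecursive clause and finitely many ground facts. By theorem 5, neither the tractable nor the intractable consistency problems can be recursively enumerated.

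Earlier lower bounds identify particular levels of hardness. Cohen [10] gives cryptographic limits for determinate clauses of logarithmic depth. When the facts are part of the input, consistency for arbitrary clauses is coNEXPTIME-complete, by Willard [21] and by ten Cate and Dalmau [7]. The closest problem with a fixed finite structure is subpower membership, which asks for a term fitting given values. Kozik [17] found an EXPTIME-complete case, and Bulatov, Kozik, Mayr and Steindl [4] found NP-complete and PSPACE-complete cases. Theorem 1 and lemma 1 determine the whole range of complexities for the determinate ILP-problem.

Classifications do exist in nearby settings. Chen and Valeriote [9] completed the dichotomy, under cryptographic assumptions, for learning arbitrary clauses over fixed finite $B$ when the hypothesis need not be a clause. For formulas over a fixed Boolean basis, ten Cate [6], building on work of Dalmau, shows that fitting is always polynomial and that PAC-learnability has a dichotomy. Learnability was known to be undecidable for concept classes presented by programs, where the question is whether the VC dimension is finite [5]. In theorem 6 the presentation is a finite table, the sample size is always quadratic, and only the running time is at issue.

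The implication from PAC-learnability to consistency in RP, used in [14], needs consistent hypotheses of polynomial size. This was pointed out by ten Cate, Funk, Jung and Lutz [8]. Theorem 1 shows that without this condition, the consistency problem of a learnable class can be anything in EXPTIME.

Several ingredients are borrowed. Repairing malformed inputs by a derived equivalence relation comes from Feder and Vardi's non-dichotomy proofs for fragments of NP [12]. Bodirsky and Grohe [2] obtained non-dichotomies for constraint satisfaction over infinite structures. The levels in lemma 6 are a cyclic form of the pyramid graphs used in pebbling [11]. Definition 7 uses Kilian's randomization of group products [15], for a purpose like that of zero-knowledge probabilistically checkable proofs [16].

Our background knowledge is large and artificial, so useful criteria may still exist for natural families of predicates. Theorem 4 does not settle the other degrees in coNEXPTIME. We also leave open whether polynomial *predictability* of determinate clauses over a given finite $B$ is decidable.
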